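# A Sharp Dimension-Dependent Lower Bound for Feasible Sequential Linear Programming on a Random Separable Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the feasibility iterations of Feasible Sequential Linear Programming (FSLP) can make its iteration count grow with the dimension on well-conditioned random problems. Our main example minimizes a random linear function over $n$ uncoupled paraboloids in $\mathbb R^3$, from a random start and with all variables in the trust-region. Let $\sigma$ be the feasibility tolerance. With high probability, FSLP needs $\Omega(\min\{\sqrt n,\sigma^{-1/2}\})$ outer iterations to reach a fixed accuracy. This holds for any number of inner iterations and any rule that selects each radius from a bounded number of data-independent candidates of size at least $\sqrt\sigma/5$. For small tolerances, the standard rule with a suitable maximal radius attains the bound in expectation, whereas replacing the feasibility iterations by a direct correction gives $O(1)$ iterations. For products of unit spheres and arbitrary radii in $[\sqrt\sigma/5,1/100]$, we prove the lower bound $\Omega(\min\{(n/\log n)^{1/3},\sigma^{-1/2}\})$.

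## I. Introduction

We ask how the number of outer iterations of the FSLP algorithm of Kiessling et al. [1] depends on the number of variables. Our Nonlinear Program (NLP) consists of $n\ge2$ uncoupled blocks:

$$
\min_{v_1,\dots,v_n\in\mathbb R^3}\ \sum_{i=1}^n b_i^\top v_i\quad\text{s.t.}\quad g(v_i)=0,\quad i=1,\dots,n, \tag{1}
$$

where $g(x,y,z):=\tfrac12(x^2+y^2+\kappa z^2)-z$ and $\kappa\in\{0,1\}$. For $\kappa=0$, each block is a paraboloid, and with our data, eliminating $z$ leaves a least-squares problem whose Hessian is the identity. For $\kappa=1$, each block is a unit sphere.

FSLP belongs to the feasible trust-region framework of [2]. It restores feasibility after every step with zero-order iterations that go back to [3], each of which solves a Linear Program (LP). In [1], these iterations are shown to contract under a regularity assumption when the radius $\Delta$ is small enough. The threshold depends on a Lipschitz constant of the LP solution map, a quantity studied in [4]. Its dependence on the dimension is not addressed in [1].

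In [5], Anderson acceleration is added to the inner iterations, and [6] studies this acceleration for related methods. The closest work is [7]. There, the admissible radius is observed numerically to shrink with the dimension, which motivates a looser feasibility tolerance. That experiment uses one sphere in $\mathbb R^n$, whose linearization error can be of order $n\Delta^2$. In (1), every linearization error is at most $\frac32\Delta^2$. We know of no published dimension-dependent lower bound on the number of FSLP iterations.

For $\kappa=0$ and random data, we prove that order $\min\{\sqrt n,\sigma^{-1/2}\}$ iterations are necessary for every radius rule with boundedly many choices per step and radii at least $\sqrt\sigma/5$ (Theorem 1). For small $\sigma$, this order is attained, and it drops to $O(1)$ when only the feasibility iterations are replaced (Theorem 2).

The cause is that an LP solution absorbs a change in the residual of a block through one variable at a time. If this variable has a coefficient of order $\Delta$, the inner iterates can oscillate. At a random point this requires three coincidences, each with probability of order $\Delta$. The zigzagging of the outer iterates supplies one of them, which leads to the critical scale $n\Delta^2\approx1$.

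Section II specifies the data and the algorithm. Section III analyzes the inner iterations, and Section IV proves the two main theorems. Section V treats spheres, and Section VI concludes.

## II. Feasible Sequential Linear Programming

This section fixes the random model and the class of runs to which the bounds apply.

### A. Notation & Preliminaries

For each block we draw a solution $v_i^*$ and a starting point on the surface $g=0$, all independently. For $\kappa=0$, their first two coordinates are uniform on $[-10,10]^2$. For $\kappa=1$, they are uniform on the sphere. We set $b_i:=-\nabla g(v_i^*)$.

Let $|v|_\kappa^2:=x^2+y^2+\kappa z^2$ and $D_i:=|v_i-v_i^*|_\kappa$. Since $g$ is quadratic,

$$
b_i^\top(v_i-v_i^*)=\tfrac12D_i^2-g(v_i). \tag{2}
$$

For $w=(v_1,\dots,v_n)$, define $\operatorname{err}(w):=(\frac1n\sum_iD_i^2)^{1/2}$. The optimality gap of a feasible point is $\frac n2\operatorname{err}(w)^2$. For $\varepsilon\in(0,\frac12]$, let $K_\varepsilon$ be the number of outer iterations, accepted or rejected, until $\operatorname{err}\le\varepsilon$.

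When a single block is discussed, we drop its index. If the third entry of $b$ is positive, we write $b$ as a positive multiple of $(-p,-q,1)$. For $\kappa=0$, the multiple is one, and $u^*:=(p,q)$ consists of the first two coordinates of $v^*$.

We put $\beta:=1+\kappa/2$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\sigma$. Unmarked norms are Euclidean.

### B. Description of the algorithm

Let $\sigma\in(0,10^{-5})$ be the inner tolerance. All variables are subject to the $\ell_\infty$ trust-region. At an outer iterate $\hat w$, the LPs of FSLP split into blocks. For a block at $\hat v=(x,y,z)$ with $a:=1-\kappa z$, let $d(e)$ solve

$$
\min_d\ b^\top d\quad\text{s.t.}\quad x d_x+y d_y-a d_z+e=0,\quad \|d\|_\infty\le\Delta. \tag{3}
$$

The inner iterates are $\hat v+d_l$, where

$$
e_0=g(\hat v),\qquad d_l=d(e_l),\qquad e_{l+1}=g(\hat v)+\tfrac12|d_l|_\kappa^2. \tag{4}
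$$

Here $d_0$ is the ordinary LP step. This is Algorithm 2 of [1], with the term $g(\hat v)$ accounting for the residual left by the tolerance. The iterations fail if some LP is infeasible. The residual of an inner iterate is

$$
g(\hat v+d_l)=e_{l+1}-e_l. \tag{5}
$$

A *run* is any sequence of outer iterations of the following kind. A radius $\Delta\ge\sqrt\sigma/5$ is chosen. Then either $\hat w$ is kept, or it is replaced by an inner iterate, with the same index $l$ in all blocks, that satisfies $|g|\le\sigma$ in every block. In the second case the step is *accepted*. There is no limit on $l$. In every run,

$$
-\sigma\le e_l\le\sigma+\beta\Delta^2,\qquad \sigma\le5\sqrt\sigma\,\Delta\le25\Delta^2,\qquad 5\sqrt\sigma<0.02. \tag{6}
$$

**Assumption 1 (Radius rule with $B$ choices).** Each radius is taken from a list of at most $B$ numbers. The list depends only on $n$, $\sigma$, the earlier radii and the earlier acceptance decisions. The choice within the list and the acceptance decision may use full knowledge of the data.

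For example, $B=2^{64}$ allows every double-precision radius above $\sqrt\sigma/5$.

By *standard FSLP* we mean Algorithm 1 of [1] with the update parameters of its experiments, outer tolerance zero, and lexicographic tie-breaking in the LPs. The LP solutions are then vertices, so $\|d_0\|_\infty=\Delta$ in each block. Let $\rho$ be the ratio of actual to predicted reduction, and let $\tilde\Delta$ be the maximal radius.

- The radius becomes $\Delta/4$ if the inner iterations fail or $\rho<1/4$. It becomes $\min\{2\Delta,\tilde\Delta\}$ if $\rho>3/4$, and is otherwise unchanged.
- A trial point is accepted if $\rho>\eta$, where $\eta\in(0,1/4)$ is fixed.
- The inner iterations use the termination heuristic of [1], with an iteration limit of at least $\log_2(1/\sigma)$. Before that limit, the heuristic does not abort if all projection ratios are below $1/2$ and all ratios of successive inner step lengths are below a fixed $\kappa_{\rm watch}\in(0,1)$.

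The projection ratio is the distance of an inner iterate from the LP solution, divided by the length of the LP step.

If $\beta\Delta^2\le\sigma$, the LP step itself meets the tolerance and $\rho=1$. Hence the radius of standard FSLP never falls below $\sqrt\sigma/5$ if it starts above this value. Standard FSLP therefore produces a run that satisfies Assumption 1 with $B=3$.

Problem (3) is a continuous knapsack problem [8]. With lexicographic tie-breaking, $d(e)$ moves continuously along edges of the cube. The speed on an edge is the reciprocal of the absolute constraint coefficient of the moving variable.

For $\kappa=0$, all three assumptions of [1] hold. The level sets are bounded by (2). The error bound holds with constant one, by adjusting $z$. Finally, at each feasible point, $d(e)$ is Lipschitz on $|e|\le\Delta$ with a constant independent of $\Delta$.

## III. Inner Feasibility Iterations

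We describe three regimes of a single block. By LP duality, a feasible $d$ solves (3) if and only if, for some $\lambda$, it minimizes

$$
(\lambda x-p)d_x+(\lambda y-q)d_y+(1-\lambda a)d_z \tag{7}
$$

over the cube. The LP solutions in Lemmas 1 and 2 are unique, so tie-breaking plays no role there.

### A. Regular steps

**Lemma 1 (Regular step).** Let $a>0$, $p>x/a$ and $s:=\operatorname{sign}(q-y/a)\ne0$. If

$$
-a+5\sqrt\sigma\ \le\ x+sy\ \le\ a-\beta\Delta-5\sqrt\sigma,
$$

then every inner iterate has $d_x=\Delta$ and $d_y=s\Delta$.

*Proof.* By (6), the value $d_z=((x+sy)\Delta+e_l)/a$ lies in $[-\Delta,\Delta]$. Take $\lambda=1/a$ in (7). ∎

### B. Oscillation of the feasibility iterations

**Lemma 2 (Oscillation).** Let $10\sqrt\sigma\le\Delta\le5/4$ and $\kappa\Delta\le1/100$. Suppose that $a\ge1/2$, $x\le1$, $p\ge7$, and

$$
\frac{|y|}{\Delta}\in[0.2,0.25],\qquad \frac1a<\frac qy\le6,\qquad \mu:=\frac{x+|y|-a}{\Delta}+\beta\in[0.15,0.25].
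$$

Then $|g(\hat v+d_l)|\ge0.19\,\Delta^2>\sigma$ for all $l\ge0$. In particular, the step cannot be accepted.

*Proof.* Put $s:=\operatorname{sign}y$, which equals $\operatorname{sign}(q-y/a)$. Let $\hat g:=g(\hat v)/\Delta^2$, so that $|\hat g|\le0.01$. Define

$$
\omega_l:=e_l/\Delta^2+\mu-\beta,\qquad I_-:=[-\beta,-0.08],\qquad I_+:=[0.11,0.26].
$$

We have $\omega_0=\hat g+\mu-\beta\in I_-$. We show that $\omega_l$ alternates between the two intervals.

Let $\omega_l\in I_-$ and $\zeta:=1+\omega_l\Delta/a$. Then $\zeta\in[-\frac14,1]$ if $\kappa=0$, and $\zeta\in[0.97,1]$ if $\kappa=1$. The point $\Delta(1,s,\zeta)$ is feasible for (3), and $\lambda=1/a$ shows that it is the unique solution. Therefore

$$
\omega_{l+1}=\mu+\hat g-\tfrac\kappa2(1-\zeta^2)\in I_+.
$$

Let $\omega_l\in I_+$ and $\xi:=1-\omega_l\Delta/|y|\in[-0.3,0.56]$. The point $\Delta(1,s\xi,1)$ is feasible. For $\lambda=q/y$, the coefficient of $d_y$ in (7) vanishes and the other two are negative. Hence this point is the unique solution, and

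$$
\omega_{l+1}=\mu+\hat g-\tfrac12(1-\xi^2)\in[-0.36,-0.08]\subset I_-.
$$

The intervals are $0.19$ apart, so (5) gives the claim. ∎

### C. Contraction of the feasibility iterations

For $\kappa=0$, we show that at small radii only near-degenerate blocks can fail. Let $u:=(x,y)$ and $\mathcal S:=\{(\pm1,0),(0,\pm1)\}$. Put $\pi(S):=|q|$ for $S=(\pm1,0)$ and $\pi(S):=|p|$ for $S=(0,\pm1)$. Define

$$
\nu:=\min_{S\in\mathcal S}\max\{\|u-S\|,\ \pi(S)\}.
$$

**Lemma 3 (Contraction).** Let $\kappa=0$ and $\theta\in(0,\frac12]$. There is $C_\theta\ge2$, depending only on $\theta$, with the following property. If $\Delta\le\min\{1,\nu\}/C_\theta$, then all LPs in (4) are feasible and

$$
\|d_{l+2}-d_{l+1}\|_1\le\theta\|d_{l+1}-d_l\|_1,\qquad \|d_l-d_0\|_1\le2\theta\Delta,\qquad |g(\hat v+d_l)|\le\theta^l\Delta^2.
$$

*Proof.* Take $C_\theta$ so large that $(26+1/\theta)\Delta\le\frac12$. By (6), only values $|e|\le26\Delta^2$ occur. For these, $(0,0,e)$ is feasible in (3).

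We claim that every variable that moves in this range has a coefficient of modulus at least $\Delta/\theta$. This is clear for $d_z$. Suppose that $d_y$ moves and $0<|y|<\Delta/\theta$. On this edge $d_x,d_z\in\{\pm\Delta\}$, and

$$
|xd_x-d_z|\le(26+1/\theta)\Delta^2.
$$

Thus $xd_x$ and $d_z$ have the same sign, and $\big||x|-1\big|\le(26+1/\theta)\Delta\le\frac12$.

In the interior of the edge, the multiplier is $\lambda=q/y$. By (7), $(1-\lambda)d_z\le0$ and $(\lambda-p/x)\,xd_x\le0$. Hence $\lambda$ lies between $1$ and $p/x$, which gives $|q|\le20|y|<20\Delta/\theta$. For large $C_\theta$, these bounds contradict $\nu\ge C_\theta\Delta$. The case of $d_x$ is symmetric, and the claim follows.

Consequently $\|d_{l+1}-d_l\|_1\le(\theta/\Delta)|e_{l+1}-e_l|$. From (4), we have $|e_1-e_0|\le\Delta^2$ and $|e_{l+2}-e_{l+1}|\le\Delta\|d_{l+1}-d_l\|_1$. Together with (5), these inequalities prove the lemma. ∎

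**Corollary 1 (Radius at the initial point).** Let $\kappa=0$. There are absolute constants $c,C$ such that, for every fixed $\Delta\in[10\sqrt\sigma,c]$, the inner iterations at the starting point reach the tolerance with probability between $e^{-Cn\Delta^3}$ and $e^{-cn\Delta^3}$.

*Proof.* A block violates the hypothesis of Lemma 3 for $\theta=\frac12$ with probability $O(\Delta^3)$. It satisfies the hypotheses of Lemma 2 if $p\in[7,10]$, $q\in[\Delta/2,\Delta]$, $y\in[0.2\Delta,0.25\Delta]$ and $\mu\in[0.15,0.25]$. This has probability $\Omega(\Delta^3)$. The blocks are independent. ∎

## IV. Outer Iterations

By Corollary 1, the critical radius at the start is of order $n^{-1/3}$. We now show that the relevant scale along a run is $n^{-1/2}$.

### A. Lower bound

For both values of $\kappa$, the initial $D_i^2$ are independent, bounded, and have mean at least $2$. By Hoeffding's inequality, the initial error is at least $1$ with probability at least $1-e^{-cn}$. An accepted step changes the error by at most $\sqrt3\Delta$. On this event,

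$$
\text{the accepted radii among the first }K_\varepsilon\text{ iterations sum to at least }\tau:=\tfrac1{100}, \tag{8}
$$

provided that $K_\varepsilon$ is finite.

**Lemma 4 (Obstruction of a fixed sequence).** Let $\kappa=0$ and $1\le K\le\tau/(80\sqrt\sigma)$. Fix radii $\Delta_0,\dots,\Delta_m\ge\sqrt\sigma/5$ with $m<K$. Put $t_j:=\sum_{k<j}\Delta_k$ and suppose that $t_m<\tau\le t_{m+1}$. The probability that some run has these as its first accepted radii is at most $e^{-c_0n/K}$, where $c_0>0$ is absolute.

*Proof.* By independence, it suffices to find an event of probability at least $c_0/K$, depending on the data of one block, that rules out the sequence.

Suppose first that $\Delta_m>5/4$. Take $|x_0|,|y_0|\le0.05$ and $p,q\in[7,10]$, where $(x_0,y_0)$ is the initial position. This event has constant probability. Lemma 1 applies to the earlier steps, so $|x|+|y|\le0.12$ at step $m$. The LP step then has $d_x=d_y=\Delta_m$ and residual $\Delta_m^2>\sigma$. The next LP is infeasible, because $e_1\ge\Delta_m^2-\sigma>1.12\Delta_m$.

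From now on, all radii are at most $5/4$. Define a nominal path by

$$
x_j=x_0+t_j,\qquad y_j=q+r_j,\qquad r_{j+1}=r_j+s_j\Delta_j,\qquad s_j=-\operatorname{sign}r_j,
$$

with $r_0=y_0-q$. The change of variables from $(x_0,y_0,p,q)$ to $(x_0,r_0,p,q)$ preserves volume. The sequence $(r_j)$ depends on the data only through $r_0$. Fix $p\in[7,10]$ and $|r_0|\le\tau/2$, excluding the finitely many $r_0$ for which some $r_j$ vanishes.

*Steps that overshoot.* Let $J:=\{j\le m:|r_j|\le\Delta_j\}$. For $j\notin J$, we have $|r_{j+1}|=|r_j|-\Delta_j$. For $j\in J$, we have $|r_{j+1}|\le|r_j|+\Delta_j$. Summation gives

$$
\sum_{j\notin J}\Delta_j\le|r_0|+\sum_{j\in J}\Delta_j,\qquad\text{so}\qquad\sum_{j\in J}\Delta_j\ge\tau/4.
$$

The radii below $10\sqrt\sigma$ sum to at most $10\sqrt\sigma K\le\tau/8$. Let $J':=\{j\in J:\Delta_j\ge10\sqrt\sigma\}$. The Cauchy–Schwarz inequality yields

$$
\sum_{j\in J'}\Delta_j^2\ge\frac{\tau^2}{64K}. \tag{9}
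$$

*Blocks that oscillate.* For $j\in J'$, let $A_j$ be the set of $(x_0,q)$ such that

$$
s_jy_j\in[0.2\Delta_j,\,0.25\Delta_j],\qquad x_j+s_jy_j+\Delta_j-1\in[0.15\Delta_j,\,0.25\Delta_j].
$$

This parallelogram has area $\Delta_j^2/200$. On it $|x_0|,|y_0|,|q|\le2$, so the data lie in the support of the distribution.

Let $(x_0,q)\in A_j$. The quantity $x_k+|y_k|$ is nondecreasing in $k$. For $k<j$, it follows that

$$
x_k+s_ky_k+\Delta_k\le x_{k+1}+|y_{k+1}|\le x_j+|y_j|\le1-0.75\Delta_j\le1-5\sqrt\sigma. \tag{10}
$$

Moreover,

$$
x_k-|y_k|\ge x_j-|y_j|-2\tau\ge1-1.35\Delta_j-2\tau>-0.71.
$$

By Lemma 1 and induction, the block follows the nominal path up to step $j$, whichever inner iterates are accepted. At step $j$,

$$
q/y_j=1+|r_j|/|y_j|\in(1,6].
$$

Lemma 2 applies, so step $j$ cannot be accepted.

The sets $A_j$ are disjoint, since (10) contradicts the second condition defining $A_k$. Integrating (9) over $p$ and $r_0$ shows that the block rules out the sequence with probability at least

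$$
\frac{3\tau}{20^4}\cdot\frac1{200}\cdot\frac{\tau^2}{64K}.\qquad∎
$$

**Theorem 1 (Lower bound).** Let $\kappa=0$ and fix the lists in Assumption 1. There is an absolute constant $c>0$ such that, with probability at least $1-2e^{-c\sqrt n}$, every run that uses these lists satisfies

$$
K_\varepsilon\ \ge\ c\,\min\left\{\sqrt{\frac n{\log(2B)}},\ \frac1{\sqrt\sigma}\right\}.
$$

*Proof.* Let $K$ be the integer part of

$$
\min\left\{\sqrt{\frac{c_0n}{2\log(2B)}},\ \frac{\tau}{80\sqrt\sigma}\right\}.
$$

We show that $K_\varepsilon>K$ with the stated probability. For $K=0$, this follows from (8).

For $K\ge1$, there are at most $(2B)^K$ histories of radii and acceptance decisions of length $K$, and this set of histories does not depend on the data. If (8) holds and $K_\varepsilon\le K$, the run realizes the sequence obtained from one such history by keeping its accepted radii until their sum reaches $\tau$. By Lemma 4, this has probability at most

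$$
(2B)^Ke^{-c_0n/K}\le e^{-c_0n/(2K)}\le e^{-c\sqrt n}.\qquad∎
$$

### B. Matching upper bound

Part (b) of the next theorem shows that Theorem 1 is sharp in $n$ and $\sigma$. It uses a maximal radius below the range $\tilde\Delta\ge1$ of [1]. The correction in part (c) is the analogue of the forward simulation in [9].

**Theorem 2 (Upper bounds).** Let $\kappa=0$. There are $C,\sigma_0>0$, depending only on $\varepsilon$, $\eta$ and $\kappa_{\rm watch}$, such that the following holds for $\sigma\le\sigma_0$ and standard FSLP with initial radius $\tilde\Delta$.

(a) If $\tilde\Delta=1$, then $\mathbb E K_\varepsilon\le C\min\{\sqrt{n\log n},\sigma^{-1/2}\}$.

(b) If $\tilde\Delta=\max\{n^{-1/2},\sqrt\sigma\}$, then $\mathbb E K_\varepsilon\le C\min\{\sqrt n,\sigma^{-1/2}\}$.

(c) Let $\tilde\Delta=1$, and replace the inner iterations by resetting $z:=\frac12(x^2+y^2)$ in each block after the LP step. Then $K_\varepsilon\le C$ for all data.

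*Proof.* We consider only iterations before $K_\varepsilon$, and write $d_u:=(d_x,d_y)$. Steps 1–5 prove (a) and (b).

*Step 1: The iterates are bounded.* We have $|e|\le2\Delta$ by (6). Suppose that $\|u\|_\infty>13$ and that a solution of (3) has $d_z>-\Delta$. Then $\lambda\ge1$ in (7), so every coordinate of $u$ with modulus above $10$ moves toward zero by $\Delta$. This gives

$$
d_z=u^\top d_u+e<-13\Delta+10\Delta+2\Delta=-\Delta,
$$

a contradiction. Thus $z$ decreases whenever $\|u\|_\infty>13$, and otherwise it grows by at most $1$. Since $|z-\frac12\|u\|^2|\le\sigma$ at outer iterates, $\|u\|$ and $D$ are bounded by an absolute constant.

*Step 2: Descent.* On the feasible set of (3),

$$
-b^\top d=(u^*-u)^\top d_u-e.
$$

If $|e|\le\Delta/2$, every $d_u$ of length $\Delta/(2\max\{1,\|u\|\})$ extends to a feasible point. Hence solutions satisfy

$$
(u^*-u)^\top d_u\ge2c_1\Delta D \tag{11}
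$$

for an absolute $c_1\le\frac12$. We take $c_1$ so small that $c_1D\le\frac14$ always holds.

If $\Delta\le c_1D$, then all $|e_l|\le\Delta/2$. The error $D_+$ of the block after an accepted step then obeys $D_+^2\le D^2-4c_1\Delta D+2\Delta^2$. Therefore

$$
\Delta\le c_1D\quad\Longrightarrow\quad D_+\le D-c_1\Delta. \tag{12}
$$

Inequality (11) always applies to the LP step. Since $\operatorname{err}>\varepsilon$ and the $D_i$ are bounded, $\sum_iD_i\ge c\varepsilon^2n$. For small $\sigma_0$, (6) shows that the predicted reduction is at least $c_2n\Delta$, where $c_2>0$ depends on $\varepsilon$. By (2), the total reduction is at most $Cn$. The acceptance test thus gives

$$
\sum_{k\ \text{accepted}}\Delta_k\le C. \tag{13}
$$

In particular, at most $C\sigma^{-1/2}$ steps are accepted.

*Step 3: A lower bound on the radius.* Fix $\theta>0$ smaller than $1/4$, $\kappa_{\rm watch}/2$ and $c_2/80$. At iteration $k$, let

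$$
R_k:=\min\{1,\nu_1,\dots,\nu_n\}/C_\theta.
$$

Suppose that $\Delta_k\le R_k$. By Lemma 3, the projection ratios are at most $2\theta$, the ratios of successive inner step lengths are at most $\sqrt3\theta$, and the tolerance is met within the iteration limit. Moreover, $|1-\rho|\le20\theta/c_2<\frac14$. So the step is accepted, and $\Delta_{k+1}=\min\{2\Delta_k,\tilde\Delta\}$.

Each $\nu_i$ is $1$-Lipschitz in $u_i$, so $R_{k+1}\le R_k+\Delta_k$. We claim that

$$
\Delta_k\ge\min\{\tilde\Delta,R_k/8\}. \tag{14}
$$

This holds for $k=0$. If $\Delta_k>R_k$, then $\Delta_{k+1}\ge\Delta_k/4\ge R_{k+1}/8$. If $\Delta_k\le R_k$ and $\Delta_{k+1}<\tilde\Delta$, then $\Delta_{k+1}=2\Delta_k$, while the induction hypothesis gives $R_{k+1}\le9\Delta_k$. This proves (14).

*Step 4: Accepted steps of a given size.* For $\delta=2^{-j}\tilde\Delta$ with $j\ge1$, let $N(\delta)$ count the accepted steps with radius in $[\delta,2\delta)$. We show that

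$$
\mathbb EN(\delta)\le Cn\delta\log(\tilde\Delta/\delta). \tag{15}
$$

Put $C_1:=16C_\theta$. If $C_1\delta\ge1$, then (15) follows from (13). Otherwise, by (14), each counted step has a block and a point $S\in\mathcal S$ with

$$
\|u-S\|\le C_1\delta\quad\text{and}\quad\pi(S)\le C_1\delta.
$$

Call such a step a visit of this block to $S$. Fix the block and $S$, and let $\gamma:=\|u^*-S\|$. At each visit, $|D-\gamma|\le C_1\delta$.

If $\gamma\le2C_1\delta$, there are at most $C/\delta$ visits by (13). Now let $\gamma>2C_1\delta$, and consider a stretch of iterations in which all accepted radii are at most $c_1\gamma/4$. By (12), $D$ decreases at accepted steps while $D\ge\gamma/4$. Once $D<\gamma/4$, it stays below $\gamma/2$ for the rest of the stretch, and no further visit occurs. Each visit lowers $D$ by at least $c_1\delta$. The stretch therefore contains at most $1+2C_1/c_1$ visits.

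By (13), at most $C/\gamma$ accepted steps have radius above $c_1\gamma/4$. There are none if $\gamma\ge4\tilde\Delta/c_1$. In all cases, the number of visits is at most

$$
C\,\mathbf 1_{\{\pi(S)\le C_1\delta\}}\left(1+\frac{\mathbf 1_{\{\gamma\le C\tilde\Delta\}}}{\max\{\gamma,\delta\}}\right).
$$

For $S=(1,0)$, we have $\pi(S)=|q|$ and $\gamma\ge|p-1|$. As $p$ and $q$ are independent and uniform, the expectation is at most $C\delta\log(\tilde\Delta/\delta)$. The other three points are symmetric. Summing over the blocks proves (15).

*Step 5: Summation.* By (13) and (15), for every $\delta_0\in(0,\tilde\Delta]$ the expected number of accepted steps is at most

$$
C/\delta_0+Cn\delta_0\log(2\tilde\Delta/\delta_0).
$$

In (a), take $\delta_0=(n\log n)^{-1/2}$. In (b), take $\delta_0=\tilde\Delta$ if $\tilde\Delta=n^{-1/2}$. Together with the bound $C\sigma^{-1/2}$ from Step 2, this gives the claimed estimates for the accepted steps.

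Rejected steps are counted in the usual way [10]. A rejection divides the radius by four, and an acceptance at most doubles it. The number of rejections is thus at most half the number of acceptances plus $\log_4(\tilde\Delta/\min_k\Delta_k)$. The logarithm is at most $C\log(1/\sigma)$. Its expectation is also at most $C\log n$, by (14) and $\nu_i\ge\min\{|p_i|,|q_i|\}$. This proves (a) and (b).

*Step 6: The direct correction.* In (c), the correction raises each $z$ by at most $\Delta^2\le\Delta$. Hence $z$ does not increase when $\|u\|_\infty>13$, and the iterates remain bounded. The bound on the predicted reduction and (13) follow as before.

The projection ratio is at most $\Delta$, and $|1-\rho|\le\Delta/c_2$. Every step with radius below a fixed constant is therefore accepted without reducing the radius. The radii stay bounded away from zero, so (13) and the count of rejections give $K_\varepsilon\le C$. ∎

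## V. Example with Spheres

For $\kappa=0$, the variable $z$ enters linearly, and a modeler could remove it from the trust-region. On spheres, all variables enter nonlinearly. The iteration count still grows with $n$, even without Assumption 1.

**Theorem 3 (Products of spheres).** Let $\kappa=1$. There are absolute constants $c,C$ such that, with probability at least $1-C/n$, every run with radii in $[\sqrt\sigma/5,1/100]$ satisfies

$$
K_\varepsilon\ge c\min\{(n/\log n)^{1/3},\ \sigma^{-1/2}\}.
$$

*Proof.* Define

$$
\psi(x,y):=x+y-\sqrt{1-x^2-y^2},\qquad U:=\{|x-1/\sqrt2|\le0.05,\ |y|\le0.05\}.
$$

The function $\psi$ vanishes at the center of $U$. On $U$, we have $\psi_x\in[1.8,2.2]$ and $\psi_y\in[0.9,1.1]$. Since $a^2=1-x^2-y^2+2g$, an outer iterate with $(x,y)\in U$ and $a>0$ satisfies

$$
a\ge0.64,\qquad|x+y-a-\psi(x,y)|\le2\sigma.
$$

Let $\delta:=\max\{C_2(\log n/n)^{1/3},10\sqrt\sigma\}$. Consider the cells of a fixed grid of mesh $\delta/200$ that lie in $U\times[0,1]$. Call a cell occupied if it contains $(x_0,y_0,q)$ for a block with $p\in[7,10]$ and initial value $a>0$. Each block occupies a given cell with probability at least $c\delta^3$, and there are at most $Cn$ cells. For large $C_2$, all cells are occupied with probability at least $1-C/n$. Assume this event and (8).

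Suppose that a step with radius $\Delta\ge\delta$ is accepted after accepted radii of total length $t<\tau$. Consider the conditions

$$
q\in[\Delta/2,\Delta],\qquad y_0+t\in[0.2\Delta,0.25\Delta],\qquad \psi(x_0+t,y_0+t)\in[-1.33\Delta,-1.27\Delta],
$$

with $(x_0+t,y_0+t)\in U$. They imply $|x_0+t-1/\sqrt2|\le\Delta$, so the segment from $(x_0,y_0)$ to $(x_0+t,y_0+t)$ lies in $U$. By the derivative bounds, the conditions hold on an axis-parallel cube of side $\Delta/100$. This cube contains a cell, so some block with $p\in[7,10]$ and initial $a>0$ satisfies them.

We check by induction that this block follows the segment. Along it, $\psi$ grows at rate at least $2$. At an earlier accepted step $j$, it follows that

$$
x_j+y_j-a_j+\tfrac32\Delta_j\le-1.27\Delta+2\sigma\le-5\sqrt\sigma.
$$

Also $x_j+y_j>0$, $p>x_j/a_j$ and $q\ge\Delta/2>y_j/a_j$. Lemma 1 applies with $s=1$. The value $a$ stays positive, because it changes by at most $1/100$.

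At the step with radius $\Delta$, we have $q/y\in[2,5]$ and $\mu\in[0.15,0.25]$. By Lemma 2, this step cannot be accepted, a contradiction. Thus all accepted radii are below $\delta$ until their sum reaches $\tau$, and (8) gives $K_\varepsilon\ge\tau/\delta$. ∎

## VI. Conclusion

In this paper, we determined the iteration complexity of FSLP on random products of paraboloids. For small tolerances and radius rules with boundedly many choices of size at least $\sqrt\sigma/5$, the best attainable order is $\min\{\sqrt n,\sigma^{-1/2}\}$. The same outer algorithm with a direct correction needs a bounded number of iterations. Within this class of rules, tuning the radius or allowing more inner iterations cannot make the convergence results of [1] dimension-free.

The constants are not optimized, and we make no claim about particular problem sizes. The examples are equality-constrained NLPs rather than discretized time-optimal control problems, and the lower bounds do not cover Anderson acceleration. A factor $\sqrt{\log n}$ remains open for $\tilde\Delta=1$, as does the exact exponent for spheres.
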